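# A quasi-polynomial-time algorithm for planar minimum concave cost flow with small error relative to the cost range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimum concave cost flow in a planar network with integer supplies and capacities, where each arc cost is given by a value oracle. This includes multi-echelon lot-sizing grids with any number of echelons and with sources, sinks and capacities anywhere. For every fixed $\varepsilon>0$, we find in quasi-polynomial time a feasible flow whose cost exceeds the minimum by at most $\varepsilon$ times the range of the objective over all feasible flows. We also obtain the ratio $1+\varepsilon$ in quasi-polynomial time when capacities are polynomially bounded, costs are nondecreasing and vanish at zero, and the unit price on each arc falls by at most a polylogarithmic factor. Both guarantees become NP-hard for some fixed $\varepsilon$ if arcs of the grid may skip an echelon. For general nonnegative concave costs, every ratio is NP-hard to achieve, even on planar grids.

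## 1 Introduction

We consider the minimum concave cost flow problem over a planar network (CFP). A *planar network* is a directed graph $(V,A)$ with $m\ge2$ arcs whose underlying graph is planar, together with integer supplies $b(v)$ and integer capacities $0\le u_a\le U$, where $U\ge 1$. The problem is

$$\begin{array}{lll}\text{minimize}& f(x)=\sum_{a\in A}c_a(x_a)&\\ \text{s.t.}&\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b(v),&\forall v\in V,\\ &0\le x_a\le u_a,&\forall a\in A.\end{array}\tag{1}$$

Each $c_a:[0,u_a]\to\mathbb R$ is concave and given by a value oracle. We assume that the network is connected and loopless and that (1) is feasible. Uncapacitated arcs with nonnegative concave costs also fit this model, since no arc of an extreme flow carries more than the total supply plus the sum of the finite capacities.

The main example is the problem over a grid (CFG). Its nodes $v_{l,t}$ are indexed by $L$ echelons and $T$ periods. It has forward arcs $(v_{l,t},v_{l,t+1})$ and downward arcs $(v_{l,t},v_{l+1,t})$, and it stays planar when backward and upward arcs are added.

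Exact polynomial algorithms need strong restrictions. Zangwill [21] solved uncapacitated serial lot-sizing with demands at the last echelon. Erickson et al. [12] solved uncapacitated planar instances whose sources and sinks lie on a fixed number of faces. He, Ahmed and Nemhauser [14] solved uncapacitated CFG with fixed $L$ and one echelon of sources. They proved NP-hardness for variable $L$ and for upward arcs, and asked about sources at several echelons and about capacities. Ahmed et al. [3] found further polynomial cases, but showed that both extensions are NP-hard in general.

This leaves the question of how well the unrestricted problem can be approximated. Ratio guarantees are known for single-item capacitated lot-sizing [19] and for planar directed Steiner problems [8, 13], which have no capacities. In general digraphs, capacitated fixed-charge flow is hard to approximate within $2^{\log^{1-\delta}|V|}$ for every $\delta>0$ [7].

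For arbitrary concave costs no ratio is attainable unless P = NP (Theorem 3), so we use the standard measure in nonconvex optimization [10, 20]. Let $f_{\min}$ and $f_{\max}$ be the minimum and the supremum of $f$ over the feasible flows. A feasible flow $x$ is *$\varepsilon$-approximate* if

$$f(x)-f_{\min}\le\varepsilon\,(f_{\max}-f_{\min}).\tag{2}$$

The schemes of [10, 20] for this measure take time exponential in the number of concave variables. We are not aware of an earlier scheme for CFG with unboundedly many echelons and nonlinear arcs. Let $N=m+\log_2U$ and $0<\varepsilon\le1$. We prove the following.

1. For every instance of CFP, an $\varepsilon$-approximate flow can be found in time $N^{O(\varepsilon^{-3}\log^{10}m)}$.
2. For arbitrary nonnegative arc profits, an integer flow in a planar network with at least $1-\varepsilon$ times the maximum profit can be found in time $(mU)^{O(\varepsilon^{-1}\log^5m)}$.
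3. Suppose the costs in CFP are nondecreasing, $c_a(0)=0$, and the unit price on each arc falls by a factor of at most $\rho$. Then a flow of cost at most $(1+\varepsilon)f_{\min}$ can be found in time $2^{O(\rho^2\varepsilon^{-2}\log^8(mU))}$.
4. Unless P = NP, the time in result 1 cannot be made polynomial in $N$ and $1/\varepsilon$. On grids with arcs that skip an echelon, the guarantees in results 1 and 3 are NP-hard for some fixed $\varepsilon$.

All algorithms are deterministic and satisfy every balance and capacity constraint exactly. Result 1 applies to all the planar NP-hard cases in [3, 14]. We do not obtain a ratio for fixed charges with large capacities.

Baker's method for planar graphs [6] discards a few arcs and solves the remaining pieces separately. This fails for flows, because the pieces must agree on every discarded arc. Instead, we modify an optimal flow so that its values along a long separator have a short description. The separator consists of a few shortest paths in the dual graph, and a small modification puts every arc they cross at one of its bounds.

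The separator comes from the Voronoi diagram of a random sample. This device was used for packing and covering by Pilipczuk, van Leeuwen and Wiese [18], building on [1, 9, 17]. The new step is to apply it to the residual lengths of an unknown flow and to make its paths tight. We also use the lattice of planar flows [16] and, in Section 3, portals [5] and the relaxation method [2].

Section 2 gives the dynamic program (DP) and proves results 1, 2 and 4. Section 3 proves result 3, and Section 4 concludes.

## 2 CFP with general concave costs

Fix a plane embedding and an integer feasible flow $x^0$. There are at most $m$ faces. We disregard bridges, whose flow is the same in every solution. Every other arc $a$ has distinct faces $a^+$ and $a^-$ on its left and right. The vectors satisfying the balance constraints are exactly those of the form

$$x_a=x^0_a+\pi(a^+)-\pi(a^-),$$

where the *potential* $\pi$ is a function on the faces that vanishes on the outer face. Integer flows correspond to integer potentials [16].

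The dual graph $D$ has the faces as vertices and two directed *links* for each arc $a$. The link $(a^-,a^+)$ has length $u_a-x^0_a$, and the link $(a^+,a^-)$ has length $x^0_a$. A link $(p,q)$ of length $\ell$ has *slack* $\ell+\pi(p)-\pi(q)$, and it is *tight* if its slack is zero. A potential is feasible exactly when all slacks are nonnegative. In that case all slacks are at most $U$, and $|\pi|\le mU$. Any inequality $\pi(q)-\pi(p)\le\ell$ is preserved by pointwise maxima and minima of potentials.

Let $\kappa\ge1$ be the absolute constant from Appendix A, and set

$$\Lambda=\lfloor\log_2m\rfloor+1,\qquad\eta=\frac{\varepsilon}{64\Lambda},\qquad M=\left\lceil(2\kappa\Lambda^2/\eta)^2\right\rceil,\qquad\tau=\lfloor\kappa\Lambda\sqrt M\rfloor.$$

Then $\tau=O(\Lambda^3/\eta)$ and $\tau\Lambda\le\eta M/2$. All our algorithms use the following DP.

1. **States.** A state is a connected set $C$ of inner faces, with fixed integer potentials on the other faces adjacent to $C$. Its arcs are those with a face in $C$. The initial states are the components of $D$ minus the outer face.
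2. **Decisions.** A decision is a pair $(Q,h)$, where $h$ is a feasible integer potential of the state and $Q\subseteq C$ is the union of at most $\tau$ paths in $D[C]$. The set $Q$ must be *balanced*: each component of $D[C\setminus Q]$ has at most $|C|/2$ faces. Each algorithm specifies a list of allowed decisions.
3. **Transitions.** The potential on $Q$ is fixed to $h$, and each component of $D[C\setminus Q]$ becomes a state. These states share no arc, so their solutions combine into a feasible potential.
4. **Costs.** The value of a state is the minimum, over its listed decisions, of the cost of the arcs just determined plus the values of the new states.

The recursion has at most $\Lambda$ stages. If each list can be produced in time $B$, the total time is $(mB)^{O(\Lambda)}$.

The *graph $H$ of a state* is obtained from $D$ by contracting each component of $D-C$ to a vertex, called an *anchor*. We give every anchor potential zero and absorb the fixed potentials into the link lengths. The graph $H$ is planar and strongly connected, and has at most $m$ vertices.

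An initial state has one anchor. If a decision leads from $C$ to $C'$, every component of $D-C'$ contains a component of $D-C$ or one of the paths of $Q$. Hence every state has at most $1+\tau\Lambda\le M$ anchors.

Within a state, $f$ denotes the cost of its arcs. Let $\Delta(H)$ be the difference between the supremum and the minimum of $f$ over the real feasible potentials of the state. By concavity and the integrality of difference constraints, the minimum is attained at an integer potential.

### 2.1 Approximable cases

**Theorem 1.** *For every instance of CFP, an $\varepsilon$-approximate flow can be found with $N^{O(\varepsilon^{-3}\Lambda^{10})}$ arithmetic operations and oracle queries.*

*Proof.* Use the lists of Proposition 1 below. We claim that if $|C|<2^k$, the value of the state exceeds its true minimum by at most $3\eta k\Delta(H)$.

Apply Proposition 1 to an optimal integer potential, and let $H_1,H_2,\dots$ be the states created by the resulting decision. The best completion of this decision is within $3\eta\Delta(H)$ of the minimum. By induction, the DP loses at most a further $3\eta(k-1)\sum_i\Delta(H_i)$. The new states have disjoint arcs and can be varied independently, so $\sum_i\Delta(H_i)\le\Delta(H)$. This proves the claim.

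Likewise, the ranges of the initial states sum to at most $f_{\max}-f_{\min}$. Since $3\eta\Lambda\le\varepsilon$, we obtain (2). The time is $N^{O(\Lambda\tau^2/\eta)}$, which is the stated bound. □

**Proposition 1.** *For each state, a list of decisions with the following property can be computed in time $N^{O(\tau^2/\eta)}$. For every feasible integer potential $\pi$, there are a listed decision $(Q,h)$ and a feasible integer potential $\pi'$ such that $\pi'=h$ on $Q$ and $f(\pi')\le f(\pi)+3\eta\Delta(H)$.*

We first construct the set $Q$. Number the links of $H$, and break ties between shortest paths by minimizing the sum of $2^i$ over the link numbers $i$. We call the resulting unique path the *best* path. A best path between two given vertices, for the original link lengths, is a *route*. There are at most $m^2$ routes.

**Definition 1.** *Give the links of $H$ arbitrary nonnegative lengths, with distance function $d$. Let $X$ consist of the anchors and at most $M$ other vertices. The spoke of a vertex $q$ is the best path from $X$ to $q$. A spoke separator is such a set $X$ together with at most $\tau$ spokes whose faces in $C$ form a balanced set $Q$. Its lift is*

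$$r(v)=\max\Big\{0,\ \max_{q\in Q}\big(d(X,q)-d(v,q)\big)\Big\},$$

*and its zone is $Z=\{v:r(v)>0\}$.*

A spoke meets $X$ only at its first vertex. The triangle inequality gives

$$r=0\text{ on }X,\qquad r=d(X,\cdot)\text{ on the spokes},\qquad r(v)-r(p)\le d(p,v)\text{ for all }p,v.\tag{3}$$

**Proposition 2.** *For all nonnegative link lengths and all nonnegative vertex weights $w$, there is a spoke separator with $w(Z)\le\eta\,w(H)$.*

*Proof.* See Appendix A. □

The next proposition is the central structural fact.

**Proposition 3.** *Let $\pi$ be a feasible integer potential of a state. There is a random feasible integer potential $\pi'$ with the following properties.*

1. *For every face $v$, $\Pr[\pi'(v)\ne\pi(v)]\le\eta$.*
2. *In every outcome, there are at most $\tau$ routes whose links are all tight under $\pi'$ and whose faces in $C$ form a balanced set. Only the first vertex of such a route can be an anchor.*

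*Proof.* Use the slacks of $\pi$ as the lengths in Definition 1. There are finitely many spoke separators. By Proposition 2 and the minimax theorem, some distribution on them has $\Pr[v\in Z]\le\eta$ for every $v$.

Draw a separator from this distribution and put $\pi'=\pi+r$. By (3), $\pi'$ vanishes on the anchors, is feasible, and makes every link of every spoke tight. It differs from $\pi$ only on $Z$.

The total slack of a path from $p$ to $q$ is its original length plus $\pi(p)-\pi(q)$. Hence a spoke is also the best path between its ends for the original lengths, so it is a route. □

Although $\pi$ is unknown to the algorithm, each of these paths is therefore determined by its two ends. We next bound the cost of such modifications.

**Definition 2.** *Let $\pi$ be a feasible integer potential with flow $x$. A random feasible integer potential with flow $x'$ is an $\alpha$-perturbation of $\pi$ if, for each arc $a$, there is an event of probability at most $\alpha$ outside which $x'_a$ has conditional mean $x_a$.*

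**Proposition 4.** *If $0<\alpha<1$ and $\pi'$ is an $\alpha$-perturbation of $\pi$, then $\mathbb Ef(\pi')\le f(\pi)+\alpha\Delta(H)$.*

*Proof.* Let $p_a$ be the probability of the event for arc $a$, and let $\mu_a$ be the conditional mean of $x'_a$ on it. If $p_a=0$, take $\mu_a=x_a$. Jensen's inequality on the event and on its complement gives

$$\mathbb Ec_a(x'_a)-c_a(x_a)\le p_a\big(c_a(\mu_a)-c_a(x_a)\big).$$

The potential $\pi+(\mathbb E\pi'-\pi)/\alpha$ has flow

$$y_a=(1-p_a/\alpha)x_a+(p_a/\alpha)\mu_a\in[0,u_a],$$

so it is feasible. By concavity, $p_a(c_a(\mu_a)-c_a(x_a))\le\alpha(c_a(y_a)-c_a(x_a))$. Summing over the arcs gives $\mathbb Ef(x')-f(x)\le\alpha(f(y)-f(x))\le\alpha\Delta(H)$. □

The potential on a tight route is determined by its value at one face. This value may have exponentially many possibilities, so we round it.

**Proposition 5.** *Let $S$ be a feasible system consisting of the constraints of a state and some equations, each of which makes a link tight or fixes a potential to an integer. Let $z\in C$ and let $K\ge3$ be an integer. From $S$, $z$ and $K$, one can compute in time $N^{O(K)}$ a list of integers with the following property. Every integer solution of $S$ has a $(2/K)$-perturbation that always solves $S$ and takes a listed value at $z$.*

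*Proof.* See Appendix B. □

*Proof of Proposition 1.* Put $K=\lceil2\tau/\eta\rceil$. Enumerate all families of at most $\tau$ routes that have anchors only as first vertices and whose faces form a balanced set $Q$. For each family, add equations making its links tight. Then go through its routes in turn. On each one, choose a face and try every value listed by Proposition 5 for the current system, adding the corresponding equation. Discard any system that becomes infeasible.

Each final system determines the potential on $Q$. We list $(Q,h)$ for one integer solution $h$, found by a shortest path computation. The time is $N^{O(\tau K)}=N^{O(\tau^2/\eta)}$.

Now let $\pi$ be given. Each arc has two faces, so Proposition 3 gives a $2\eta$-perturbation. By Proposition 4, one of its outcomes increases the cost by at most $2\eta\Delta(H)$. Starting from that outcome, apply Propositions 5 and 4 once for each tight route. Each application increases the cost by at most $(\eta/\tau)\Delta(H)$. The result solves one of the final systems. □

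For small capacities, rounding is unnecessary and concavity can be dropped.

**Theorem 2.** *Consider integer flows in a planar network with arbitrary functions $c_a:\{0,\dots,u_a\}\to\mathbb R$. In time $(mU)^{O(\Lambda^5/\varepsilon)}$, one can find a feasible flow whose value is within $\varepsilon\sum_a(\max c_a-\min c_a)$ of the minimum of $f$. If all $c_a$ are nonnegative, one can find in the same time a feasible flow whose value is at least $1-\varepsilon$ times the maximum.*

*Proof.* Form the lists as above, but try all $2mU+1$ values for one face of each route. The total time is $(mU)^{O(\tau\Lambda)}$.

Start from an optimal flow $x^*$ and apply Proposition 3 at every state of the recursion. This gives a random flow $x$ that the DP can produce, with $\Pr[x_a\ne x_a^*]\le2\eta\Lambda\le\varepsilon$ for every arc. Both bounds hold for $\mathbb Ef(x)$. The DP, with maxima in place of minima for the second claim, does at least as well. □

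### 2.2 NP-hard cases

**Theorem 3.**

1. *For CFG with nonnegative concave costs and polynomially bounded capacities, it is NP-hard to decide whether $f_{\min}=0$. Unless P = NP, no algorithm achieves (2) in time polynomial in $N$ and $1/\varepsilon$.*
2. *Suppose that arcs $(v_{l,t},v_{l+2,t+1})$ are allowed. For some fixed $\varepsilon>0$, it is NP-hard to achieve either (2) or the ratio $1+\varepsilon$. This holds with polynomially bounded capacities, when each arc is either free or has a unit setup cost and capacity 3.*

*Proof.* Part 1. The 3-partition problem is strongly NP-hard even for distinct integers [15]. Thus it is strongly NP-hard to decide whether distinct positive integers $p_1,\dots,p_n$ with sum $kB$ can be divided into $k$ bins of sum $B$.

Take $n+1$ echelons and $kn$ periods, and associate period $(j-1)n+i$ with bin $j$ and item $i$. Node $v_{i,1}$ supplies $p_i$, and node $v_{n+1,jn}$ demands $B$. An arc *of size $p$* has capacity $p$ and cost $z(p-z)$ for flow $z$. The arcs are as follows.

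- The forward arcs of echelon $i\le n$ have size $p_i$.
- In a period of item $i$, the downward arcs leaving echelons $i,\dots,n$ have size $p_i$.
- In the last echelon, the forward arcs within a bin are free and have capacity $B$.
- All other arcs have capacity zero.

Splitting every item equally among the bins gives a feasible flow. In a flow of cost zero, every sized arc is empty or full. Where a row of size $p$ crosses a column of size $p'\ne p$, both flows must go straight, because $0,p,p',p+p'$ are distinct. So each item descends whole into one bin, and $f_{\min}=0$ exactly for yes-instances. For other instances $f_{\min}\ge1$. Since $f_{\max}\le mB^2$, achieving (2) with $\varepsilon=1/(2mB^2)$ decides the instance.

Part 2. Minimum vertex cover is APX-hard on cubic graphs [4]. Given a cubic graph on $n$ vertices, create a source with supply $3n/2$, a node for each vertex, and a sink with demand 1 for each edge. Join the source to each vertex by an arc with capacity 3 and unit setup cost. Join each vertex to its three edges by free arcs of capacity 1. A feasible flow yields a cover whose size is its cost. Moreover $f_{\min}\ge n/2$ is the minimum cover size, and $f_{\max}\le n$. So either guarantee gives a $(1+\varepsilon)$-approximate cover.

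To place this acyclic network in a grid, number its nodes $1,\dots,\nu$ topologically and sort its arcs by their tails. Represent node $i$ by echelon $2i$, with its supply in the first period or its demand in the last. Represent the $k$-th arc $(i,j)$ by a path that starts at $v_{2i,k\nu}$, takes one downward arc, takes $j-i-1$ skipping arcs, and ends with one downward arc.

The first arc of this path inherits the cost and capacity of $(i,j)$. Its other arcs, and the forward arcs of the even echelons, are free with capacity $3n/2$. All remaining arcs have capacity zero. In each even echelon, all paths arrive before any path leaves. Hence the feasible flows of the two networks correspond, with equal costs. □

## 3 CFP with bounded discounts

Large linear costs can make $f_{\max}$ much greater than $f_{\min}$, which weakens (2). We now obtain a true ratio when the economies of scale are limited. Prices may differ arbitrarily between arcs.

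**Definition 3.** *The costs have discount at most $\rho\ge1$ if each $c_a$ is concave and nondecreasing, $c_a(0)=0$, and $c_a(1)\le\rho\,c_a(u_a)/u_a$ whenever $u_a\ge1$.*

This covers incremental quantity discounts whose first and last prices differ by a factor of at most $\rho$. It also covers arbitrary setup costs on arcs of capacity at most $\rho$.

Fix rational weights $\gamma_a\ge0$ and write $\gamma x=\sum_a\gamma_ax_a$, summing over the arcs of the state. Running times in this section omit a factor polynomial in the bit length of $\gamma$.

**Proposition 6.** *For each state, a list of decisions with the following property can be computed in time $2^{O(\log^5(mU)/\eta^2)}$. For every feasible integer potential $\pi$ with flow $x$, there are a listed decision and a feasible integer potential that agrees with it on $Q$ and whose flow $x''$ satisfies*

$$\sum_a\gamma_a(x''_a-x_a)^+\le32\eta\,\gamma x.$$

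*Proof.* To *guess* a quantity means to try all its possible values. Guess $W$ with $\gamma x\le W\le2\gamma x$ among $0$ and the numbers $2^i\gamma_a$, $0\le i\le\lceil\log_2(mU)\rceil$. Let $P$ be the polytope of real feasible potentials whose flow $y$ has $\gamma y\le W$, and $y_a=0$ whenever $\gamma_a>W$. Since $x$ is integer, $\pi\in P$. Put $\xi=1/(2m)$.

*Step 1: a separator for each center.* Let $\bar\pi\in P$ be any point, called a *center*, with flow $\bar x$. Give both links of arc $a$ the length $s_a=\min\{\bar x_a,u_a-\bar x_a\}$. Give each vertex of $H$ the weight $\sum\gamma_a\bar x_a$ over its incident arcs. The total weight is at most $2W$. Find a spoke separator as in Proposition 2 by exhaustive search, in time $m^{O(M)}$.

Put $\sigma_a(y)=y_a$ if $s_a=\bar x_a$, and $\sigma_a(y)=u_a-y_a$ otherwise. For every feasible flow $y$,

$$|y_a-\bar x_a|\le\sigma_a(y)+s_a.\tag{4}$$

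On a spoke $q_0,q_1,\dots$, let $a_i$ be the arc crossed between $q_{i-1}$ and $q_i$. Let $D_i$ be the largest number of the form $2^j$, $j\in\mathbb Z$, that is at most $d(X,q_i)+\xi$. Define the affine functions

$$\Phi_1(y)=\sum_{\text{spokes}}\ \sum_{i\ge1}\frac{\sigma_{a_i}(y)+s_{a_i}}{D_i},\qquad\Phi_2(y)=\sum_{\substack{a\text{ has a face in }Z\\ \gamma_a\le W}}\gamma_ay_a.$$

Since $s_{a_i}=d(X,q_i)-d(X,q_{i-1})$, comparison with an integral gives

$$\Phi_1(\bar x)\le R:=\lceil4\tau\ln(1+2m^2U)\rceil.$$

Proposition 2 gives $\Phi_2(\bar x)\le2\eta W$. Put $\Phi=\Phi_1/R+\Phi_2/(2\eta W)$, omitting the second term if $W=0$. Both terms are nonnegative on $P$, and $\Phi(\bar x)\le2$. Call the center *good* if $\Phi(x)\le3$.

*Step 2: finding a good center.* The coefficient of each $y_a$ in $\Phi$ has absolute value at most $m+1/\eta$. As a function of the potential on $C$, $\Phi$ therefore has gradient norm at most $\Gamma=2m(m+1/\eta)$.

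Start from any center. Repeatedly replace $\bar\pi$ by the Euclidean projection of $\bar\pi+\nabla\Phi/\Gamma^2$ onto $P$, recomputing the separator and $\Phi$ each time. This sequence does not depend on $\pi$.

If a center is not good, then $\nabla\Phi\cdot(\pi-\bar\pi)>1$, so the step decreases $\|\pi-\bar\pi\|^2$ by at least $1/\Gamma^2$. Initially this quantity is at most $m^3U^2$. Hence one of the first $\lceil m^3U^2\Gamma^2\rceil+1$ centers is good, and we guess which one. Each projection is a convex quadratic program. The gradients have a fixed common denominator, so bit lengths grow only additively from step to step.

*Step 3: approximating $\pi$ on the spokes.* Put $\psi=\pi-\bar\pi$. On each spoke, mark $q_0$. Then mark $q_i$ whenever $|\psi(q_i)-\psi(p)|>\eta D_i/2$, where $p$ is the previous mark. By (4) and the monotonicity of $D_i$, the terms of $\Phi_1(x)$ between consecutive marks sum to more than $\eta/2$. So there are at most $\tau+6R/\eta$ marks. Guess the marks and the integer values of $\pi$ on them.

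Let $p_i$ be the last mark at or before $q_i$. By linear programming, find $\tilde\pi\in P$, with flow $\tilde x$, such that $\Phi_2(\tilde x)\le6\eta W$ and

$$|\tilde\pi(q_i)-\bar\pi(q_i)-\psi(p_i)|\le\eta D_i/2$$

along every spoke. The potential $\pi$ satisfies these constraints, so $\tilde\pi$ exists. By (3),

$$|\tilde\pi-\pi|\le\eta(r+\xi)\quad\text{on }Q.\tag{5}$$

*Step 4: joining the two potentials.* Put

$$h=(1-\eta)\tilde\pi+\eta\bar\pi,\qquad g=(1-\eta)\pi+\eta\bar\pi.$$

The flow of $g$ on arc $a$ is at least $\eta s_a$ away from both bounds. By (3), both $g+\eta r$ and $g-\eta r$ are feasible. Hence so is

$$\pi'=\max\{g-\eta r,\ \min\{h,\ g+\eta r\}\}.$$

This potential equals $g$ outside $Z$, and (5) gives $|\pi'-h|\le\xi$ on $Q$.

Let $x'$ be its flow. If $a$ has no face in $Z$, then $x'_a\le x_a+\eta\bar x_a$. Otherwise $x'_a$ is at most the largest of the flows of $h$ and $g\pm\eta r$ on $a$, so $x'_a\le\max\{x_a,\tilde x_a\}+2\eta\bar x_a$. Therefore

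$$\sum_a\gamma_a(x'_a-x_a)^+\le2\eta W+\Phi_2(\tilde x)\le8\eta W.\tag{6}$$

*Step 5: rounding.* Choose $\theta$ uniformly from $[0,1)$. Since the original link lengths are integers, $\lfloor\pi'+\theta\rfloor$ and $\lfloor h+\theta\rfloor$ are feasible. They agree on $Q$ with probability at least $1-m\xi=1/2$.

The flow $x''_a$ of $\lfloor\pi'+\theta\rfloor$ is the floor or the ceiling of $x'_a$, and has mean $x'_a$. As $x_a$ is an integer, $\mathbb E(x''_a-x_a)^+=(x'_a-x_a)^+$. By (6), some $\theta$ gives both agreement on $Q$ and

$$\sum_a\gamma_a(x''_a-x_a)^+\le16\eta W\le32\eta\,\gamma x.$$

We list all decisions $(Q,\lfloor h+\theta\rfloor)$, of which there are at most $m+1$ for each $h$. The time is dominated by the $m^{O(M)}$ search in Step 1 and the $(mU)^{O(R/\eta)}$ guesses in Step 3, which gives the stated bound. □

**Theorem 4.** *If the costs in CFP have discount at most $\rho$ and the values $c_a(1)$ are rational, a feasible flow of cost at most $(1+\varepsilon)f_{\min}$ can be found in time $2^{O(\rho^2\varepsilon^{-2}\log^8(mU))}$.*

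*Proof.* Take $\gamma_a=c_a(1)$, with $\gamma_a=0$ if $u_a=0$, and run the DP with the lists of Proposition 6. Start from an optimal integer flow $x^*$ and apply the proposition at every state. States of the same stage have disjoint arcs. So in each stage, the weighted sum of the flow increases is at most $32\eta$ times the current weighted flow. Hence the DP can produce a flow $x$ with

$$\sum_a\gamma_a(x_a-x_a^*)^+\le\big((1+32\eta)^\Lambda-1\big)\gamma x^*\le\varepsilon\,\gamma x^*.$$

Concavity and monotonicity give $c_a(x_a)\le c_a(x_a^*)+\gamma_a(x_a-x_a^*)^+$. The unit price $c_a(z)/z$ is nonincreasing, so $\gamma_ax_a^*\le\rho\,c_a(x_a^*)$. Thus $f(x)\le(1+\rho\varepsilon)f_{\min}$. The time is $2^{O(\Lambda\log^5(mU)/\eta^2)}$, and replacing $\varepsilon$ by $\varepsilon/\rho$ completes the proof. □

## 4 Conclusion and future work

The exact complexity of CFG depends on the number of echelons, the positions of the sources and the pattern of capacities. For approximation in the sense of (2) in quasi-polynomial time, planarity alone is enough. With bounded discounts and polynomially bounded capacities, planarity also gives the ratio $1+\varepsilon$.

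Two questions remain. The first is whether the running times can be made polynomial for fixed $\varepsilon$. The second is whether Theorem 4 holds without a bound on the discount. Step 4 of Proposition 6 sends small amounts of flow over many arcs, which is too expensive when setup costs dominate and capacities are large.

## References

[1] A. Adamaszek, S. Har-Peled, and A. Wiese. Approximation schemes for independent set and sparse subsets of polygons. *Journal of the ACM*, 66, 2019.

[2] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

[3] S. Ahmed, Q. He, S. Li, and G. L. Nemhauser. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization*, 26, 2016.

[4] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

[5] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998.

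[6] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 1994.

[7] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. arXiv:1009.5734.

[8] C. Chekuri and R. Jain. A polylogarithmic approximation for directed Steiner forest in planar digraphs. arXiv:2410.17403.

[9] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[10] A. Del Pia. Subdeterminants and concave integer quadratic programming. *SIAM Journal on Optimization*, 29, 2019.

[11] E. D. Demaine, F. V. Fomin, M. Hajiaghayi, and D. M. Thilikos. Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs. *ACM Transactions on Algorithms*, 1, 2005.

[12] R. E. Erickson, C. L. Monma, and A. F. Veinott, Jr. Send-and-split method for minimum-concave-cost network flows. *Mathematics of Operations Research*, 12, 1987.

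[13] Z. Friggstad and R. Mousavi. An $O(\log k)$-approximation for directed Steiner tree in planar graphs. In *ICALP*, 2023.

[14] Q. He, S. Ahmed, and G. L. Nemhauser. A polynomial-time algorithm for a class of minimum concave cost flow problems. Manuscript, 2013.

[15] H. Hulett, T. G. Will, and G. J. Woeginger. Multigraph realizations of degree sequences: maximization is easy, minimization is hard. *Operations Research Letters*, 36, 2008.

[16] S. Khuller, J. Naor, and P. Klein. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics*, 6, 1993.

[17] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476.

[18] M. Pilipczuk, E. J. van Leeuwen, and A. Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. In *ESA*, 2018.

[19] C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26, 2001.

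[20] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

[21] W. I. Zangwill. A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. *Management Science*, 15, 1969.

## A Proof of Proposition 2

We use two known facts. First, if every vertex of a planar graph is within $j\ge1$ edges of one of $k$ given vertices, then the graph has treewidth $O(j\sqrt k)$ [11]. Second, a vertex-weighted graph of treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most half the total weight. Choose $\kappa$ so that this set has at most $\kappa\Lambda\sqrt M$ vertices when $j=\Lambda$ and $k\le2M$.

*Proof.* We may assume $w(H)=1$.

*Choice of $X$.* Let $X$ consist of the anchors and $M$ independent samples from $w$. For each vertex $q$, put

$$Z_q=\{v:d(v,q)<d(X,q)\}.$$

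Order the vertices by their distance to $q$, and consider the shortest prefix of weight at least $\Lambda/M$. The samples miss this prefix with probability at most $e^{-\Lambda}<1/m$. If they hit it, then $Z_q$ lies in a shorter prefix. By the union bound, we can fix $X$ so that $w(Z_q)\le\Lambda/M$ for every $q$.

*Choice of the spokes.* Every prefix of a spoke is a spoke. So the spokes of all vertices form a spanning forest rooted at $X$, with at most $2M$ roots. Split the forest into directed paths by joining each vertex that has children to one child with the most descendants. A spoke meets at most $\Lambda$ of these paths, because the number of descendants at least halves whenever it changes path.

Contract each path to a vertex, weighted by its number of faces in $C$. The resulting graph is planar, and every vertex is within $\Lambda$ edges of one of at most $2M$ vertices. By the two facts above, removing at most $\tau$ of the paths leaves components with at most $|C|/2$ faces of $C$ each. Extend each removed path back to its root. This gives at most $\tau$ spokes whose faces form a balanced set.

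*Weight of the zone.* Suppose $p$ lies on the spoke of $q$ and $v\in Z_p$. Then

$$d(v,q)\le d(v,p)+d(p,q)<d(X,p)+d(p,q)=d(X,q).$$

Thus $Z_p\subseteq Z_q$. The zone is therefore covered by the sets $Z_q$ for the last vertices $q$ of the chosen spokes, and $w(Z)\le\tau\Lambda/M\le\eta$. □

## B Proof of Proposition 5

*Proof.* Merge all anchors into one vertex $o$ of potential zero. Planarity is not needed here. Express each equation of $S$ by two opposite links, both of which have slack zero in every solution. The resulting digraph is strongly connected, has at most $m$ vertices, and has no negative cycle. Let $\ell(p,q)$ be the length of a shortest path from $p$ to $q$. These numbers depend only on $S$.

Let $\pi$ be an integer solution. For an integer $\delta\ge1$, call a link *$\delta$-short* if its slack is less than $\delta$. Define nested sets, starting from $A_0(\delta)=\{z\}$.

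- For odd $i$, $A_i(\delta)$ consists of the vertices that can reach $A_{i-1}(\delta)$ along $\delta$-short links.
- For even $i\ge2$, $A_i(\delta)$ consists of the vertices reachable from $A_{i-1}(\delta)$ along $\delta$-short links.

Let $\delta$ be the least of $1,2,4,\dots$ with $o\in A_{2K}(\delta)$. All slacks are at most $U$, so $\delta\le2U$.

*Locating $\pi(z)$.* There are vertices $z=p_0,p_1,\dots,p_{2K}=o$ joined by paths of $\delta$-short links, possibly of length zero. The $i$-th path runs from $p_i$ to $p_{i-1}$ for odd $i$, and from $p_{i-1}$ to $p_i$ for even $i$. If such a path runs from $p$ to $q$, then

$$0\le\ell(p,q)+\pi(p)-\pi(q)\le m(\delta-1).$$

Put

$$\beta=\sum_{i\text{ odd}}\ell(p_i,p_{i-1})-\sum_{i\text{ even}}\ell(p_{i-1},p_i).$$

Telescoping gives $|\pi(z)-\beta|\le Km(\delta-1)$. If $\delta=1$, then $\pi(z)=\beta$, and we leave $\pi$ unchanged.

*Rounding $\pi(z)$.* Suppose $\delta\ge2$, and write $A_i=A_i(\delta/2)$. By the choice of $\delta$, we have $o\notin A_{2K}$. Let $t$ be the remainder of $\pi(z)$ modulo $\delta/2$, and choose $i$ uniformly from $\{1,\dots,K\}$. With probability $2t/\delta$, raise the potential on $A_{2i-1}$ by $\delta/2-t$. Otherwise, lower the potential on $A_{2i}$ by $t$.

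Every link entering $A_{2i-1}$ and every link leaving $A_{2i}$ has slack at least $\delta/2$. So both operations give integer solutions of $S$.

Given $i$, the expected change is zero at every vertex outside $A_{2i}\setminus A_{2i-1}$. These $K$ sets are disjoint, so a given arc has a face in the chosen one with probability at most $2/K$. Hence we have a $(2/K)$-perturbation. Its value at $z$ is a multiple of $\delta/2$ within $(Km+1)\delta$ of $\beta$.

*The list.* Enumerate the at most $m^{2K}$ sequences $p_1,\dots,p_{2K-1}$ and the at most $\log_2U+2$ values of $\delta$. For $\delta=1$, list $\beta$. For $\delta\ge2$, list the at most $4Km+5$ multiples of $\delta/2$ within $(Km+1)\delta$ of $\beta$. This takes time $N^{O(K)}$ and does not use $\pi$. □
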